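# Sharp Power Limits of Finite Ridge Aggregation in High-Dimensional Factor Pricing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized alpha tests are often aggregated over a few ridge penalties. We determine the worst-case local power lost by using only $J$ penalties, relative to the supremum over all finite grids. The number of assets is proportional to the sample size, and both $J$ and the number of factors are fixed as the sample grows. If the covariance allocation of the pricing errors equals the residual covariance, the worst-case loss over all residual spectra has exact order $J^{-2/3}$. If the allocation is only bounded by the residual covariance, and the spectrum lies in $[1,\kappa]$ with $\kappa$ above an explicit threshold, the order is $\min\{1,(\log\kappa)/\sqrt J\}$. The lower bounds hold even when the penalties and the combination rule are chosen with knowledge of the alternative. The upper bounds use explicit grids and signed combinations tuned to the alternative. For unbounded allocations, an exact example shows that no number of penalties suffices uniformly.

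## 1 Introduction

A linear factor pricing model is evaluated by testing that the alphas of all test assets vanish. The test of Gibbons, Ross and Shanken (1989) inverts the residual sample covariance, so it needs regularization when the number of assets is comparable to the sample size. Chen et al. (2011) introduced ridge regularization for Hotelling's test, and Chernov et al. (2025) developed it for alphas.

The best penalty depends on the alternative, and several procedures therefore use more than one. Li, Aue, Paul, Peng and Wang (2020) take a maximum of ridge statistics. Zhao and Zhuang (2026) combine ridge alpha tests by the Cauchy rule of Liu and Xie (2020), and Zhao, Zhou and Feng (2026) do the same for change points. Zhao and Zhuang derive the joint Gaussian limit on any fixed grid. With five penalties, their simulated power is close to that of the best single ridge, and they leave growing grids for further study.

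Another line of work replaces the ridge by a general function of the sample covariance. Li, Aue and Paul (2020) give the limit theory for analytic shrinkers. Robinson and Latimer (2025) characterize a power-optimal nonlinear shrinker for aspect ratios below one. These results suggest that the best single ridge is too weak a benchmark. To our knowledge, they have not been accompanied by bounds on what a given number of ridges can achieve.

We give such bounds, sharp up to constants, in the framework of Zhao and Zhuang (2026). The benchmark is the supremum of local power over all finite grids and combination rules. When the pricing-error allocation equals the residual covariance, coming within $\delta$ of this benchmark takes on the order of $\delta^{-3/2}$ penalties for the worst residual spectrum. When the allocation is only bounded by the residual covariance, it takes on the order of $\delta^{-2}\log^2\kappa$ penalties, where $\kappa$ is a sufficiently large bound on the condition number. Both statements concern small $\delta$, with the sample size tending to infinity first. No replacement for the Cauchy rule and no tuning of the grid can improve these orders.

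The proofs identify the lost information with an error of rational approximation. Several tools come from earlier work. The function to be approximated is built from the overlap kernel of Ledoit and Péché (2011), and it plays the role of the optimizer of Robinson and Latimer (2025). Its regularity bound is a scale-free analogue of the Hölder estimate of Biane (1997). We also use a rational Fejér operator of the type studied by Rusak (1979) and the contour substitution of Mestre (2008).

Section 2 describes the model and defines the power loss. Section 3 states the two sharp rates, Section 4 gives the exact example, and Section 5 concludes. All proofs are in the appendices.

*Notation.* There are $N$ assets and $T$ observations. The level is $\eta\in(0,1)$, the standard normal distribution function is $\Phi$, and $z_u=\Phi^{-1}(u)$. Constants $C$ may change from line to line and depend only on $\eta$ and on the limits $c,d$ defined below. We write $A\asymp A'$ if $C^{-1}A'\le A\le CA'$, and put $c_+=1+\sqrt c$.

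## 2 From a finite grid to the ridge envelope

### 2.1 The model and regularity conditions

Excess returns satisfy
$$
\mathbf y_t=\boldsymbol\alpha+\mathbf B\mathbf f_t+\boldsymbol\Sigma_N^{1/2}\mathbf u_t,\qquad t=1,\dots,T,
$$
with a fixed number of factors. The null hypothesis is $\boldsymbol\alpha=\mathbf 0$. Let $\widehat{\boldsymbol\alpha}$ be the least-squares intercept and $\mathbf S_T$ the residual covariance with divisor $T$. Put $d_T=1+\bar{\mathbf f}^{\mathsf T}\mathbf V_f^{-1}\bar{\mathbf f}$, where $\bar{\mathbf f}$ and $\mathbf V_f$ are the sample mean and covariance of the factors. The following conditions are those of Zhao and Zhuang (2026).

**Assumption 1 (Sampling and design).** The $u_{it}$ are i.i.d. with mean zero, unit variance and finite fourth moment, and are independent of the factors. Further:

1. $\sqrt T\,|N/T-c|\to0$ for some $c\in(0,\infty)$.
2. $\|\boldsymbol\Sigma_N\|_{\rm op}$ is bounded. The spectral distribution of $\boldsymbol\Sigma_N$ is within $o(N^{-1/2})$, in Wasserstein-1 distance, of a law $H$ with compact support in $(0,\infty)$.
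3. The regressors $(1,\mathbf f_t^{\mathsf T})$ are uniformly bounded, and their sample second-moment matrix has a positive definite limit. We write $d=\lim d_T$.

**Assumption 2 (Local alternatives).** The pricing error is $\boldsymbol\alpha=T^{-1/4}N^{-1/2}\boldsymbol\Omega_N^{1/2}\boldsymbol\gamma$. The allocation $\boldsymbol\Omega_N\succeq0$ is deterministic. The vector $\boldsymbol\gamma$ is independent of the innovations and factors, and has i.i.d. standardized entries with finite fourth moment. For each $v>0$, the quantities
$$
\sqrt T\,\boldsymbol\alpha^{\mathsf T}(\boldsymbol\Sigma_N+v\mathbf I)^{-1}\boldsymbol\alpha
\quad\text{and}\quad
N^{-1}\operatorname{tr}\{\boldsymbol\Omega_N(\boldsymbol\Sigma_N+v\mathbf I)^{-1}\}
$$
converge in probability to the same finite constant.

By Lemma A.6 of that paper, the constant equals $\int(\tau+v)^{-1}d\nu(\tau)$. Here $\nu$ is the weak limit of the measures with mass $N^{-1}\boldsymbol\psi^{\mathsf T}\boldsymbol\Omega_N\boldsymbol\psi$ at $\tau$, as $(\tau,\boldsymbol\psi)$ runs over the eigenpairs of $\boldsymbol\Sigma_N$.

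### 2.2 The joint ridge limit

For $\lambda>0$, let $\widehat\xi_\lambda=[1-T^{-1}\operatorname{tr}\{\mathbf S_T(\mathbf S_T+\lambda\mathbf I)^{-1}\}]^{-1}-1$. The standardized ridge statistic is
$$
Z_T(\lambda)=\frac{\sqrt T\,\{d_T^{-1}\widehat{\boldsymbol\alpha}^{\mathsf T}(\mathbf S_T+\lambda\mathbf I)^{-1}\widehat{\boldsymbol\alpha}-\widehat\xi_\lambda\}}
{(1+\widehat\xi_\lambda)\{2(\widehat\xi_\lambda+\lambda\widehat\xi_\lambda')\}^{1/2}}.
$$
Let $b_\lambda\in(0,1)$ solve $b+c\int b\tau(\lambda+b\tau)^{-1}dH(\tau)=1$, and put $\xi_\lambda=b_\lambda^{-1}-1$. Define
$$
K(\lambda,\mu)=\frac{2}{b_\lambda b_\mu}\,\frac{\mu\xi_\mu-\lambda\xi_\lambda}{\mu-\lambda},
\qquad
\mathcal H(\lambda)=\frac1d\int\frac{d\nu(\tau)}{\lambda+b_\lambda\tau},
$$
with $K(\lambda,\lambda)$ given by continuity. A *grid* $\Lambda$ is a set of distinct positive penalties $\lambda_1,\dots,\lambda_J$. Write $\mathbf K=(K(\lambda_i,\lambda_j))_{i,j}$ and $\mathbf h=(\mathcal H(\lambda_j))_j$.

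**Proposition 2.1 (Joint limit; Zhao and Zhuang, 2026, Theorems 3.1–3.2 and Lemma A.5).** *Under Assumption 1, $\mathbf K$ is positive definite. The vector $(K(\lambda_j,\lambda_j)^{1/2}Z_T(\lambda_j))_j$ converges in law to $\mathcal N(\mathbf 0,\mathbf K)$ under the null, and to $\mathcal N(\mathbf h,\mathbf K)$ under Assumption 2.*

### 2.3 The best combination of $J$ ridges

A *combination rule* rejects when $(Z_T(\lambda_j))_j$ lies in a fixed Borel set whose boundary has Lebesgue measure zero. Cauchy, Fisher and minimum-$p$ rules are examples. By Proposition 2.1 and the Neyman–Pearson lemma, a rule with limiting size at most $\eta$ has limiting power at most
$$
\beta(\Lambda)=\Phi\{I(\Lambda)^{1/2}-z_{1-\eta}\},\qquad I(\Lambda)=\mathbf h^{\mathsf T}\mathbf K^{-1}\mathbf h .
$$
A linear combination attains this value. For the analytic Cauchy rule, the bound applies with $\eta$ equal to its actual limiting size.

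Define
$$
\beta_J=\sup_{|\Lambda|=J}\beta(\Lambda),\qquad \beta_\infty=\sup_J\beta_J,
$$
and define $I_J$ and $I_\infty$ in the same way. Thus $\beta_1$ is the power of the best single ridge, and $\beta_J$ allows both the grid and the rule to depend on $(H,\nu)$. We call $\beta_\infty$ the *ridge envelope*.

## 3 Sharp rates for the power loss

### 3.1 Information and rational approximation

Let $F$ be the companion Marchenko–Pastur law. Its Stieltjes transform $m(z)=\int(x-z)^{-1}dF(x)$ satisfies
$$
z=-\frac1{m(z)}+c\int\frac{\tau\,dH(\tau)}{1+\tau m(z)}. \tag{1}
$$
The law $F$ has compact support and mass $(1-c)_+$ at zero. Silverstein and Choi (1995) show that $m$ extends continuously from the upper half-plane to $(0,\infty)$, where $F$ has density $\rho=\pi^{-1}\operatorname{Im}m$. Put $\mathcal B=\{x>0:\rho(x)>0\}$.

If $\boldsymbol\Omega_N\preceq\boldsymbol\Sigma_N$, then $d\nu=\tau r(\tau)\,dH$ with $0\le r\le1$. In that case define the *spectral score*
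$$
s(x)=c\int\frac{r(\tau)\,dH(\tau)}{|1+\tau m(x)|^2}\quad(x\in\mathcal B),\qquad s(0)=0 .
$$
Let $e_\lambda(x)=\lambda/(x+\lambda)$, and let $\mathcal R_\Lambda$ be the span of $1,e_{\lambda_1},\dots,e_{\lambda_J}$. Equivalently, $\mathcal R_\Lambda$ consists of the functions $P(x)/\prod_j(x+\lambda_j)$ with $P$ a real polynomial of degree at most $J$.

**Proposition 3.1 (Information loss).** *Under Assumptions 1–2 with $\boldsymbol\Omega_N\preceq\boldsymbol\Sigma_N$, we have $0\le s\le c_+^2$ and*
$$
I_\infty=\frac{\operatorname{Var}_F(s)}{2c^2d^2},\qquad
I_\infty-I(\Lambda)=\frac1{2c^2d^2}\min_{f\in\mathcal R_\Lambda}\int(s-f)^2\,dF . \tag{2}
$$

In particular $I_\infty\le C$, so the mean value theorem gives
$$
\beta_\infty-\beta(\Lambda)\asymp I_\infty^{1/2}-I(\Lambda)^{1/2}. \tag{3}
$$

### 3.2 Pricing errors proportional to residual risk

The allocation $\boldsymbol\Omega_N=\boldsymbol\Sigma_N$ gives every residual principal component the same expected squared Sharpe ratio.

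**Theorem 3.2 (Sharp rate over all spectra).** *Under Assumptions 1–2 with $\boldsymbol\Omega_N=\boldsymbol\Sigma_N$, for every $J\ge1$,*
$$
\sup_H\,(\beta_\infty-\beta_J)\asymp J^{-2/3},
$$
*where $H$ ranges over all laws with compact support in $(0,\infty)$.*

The upper bound does not involve the condition number. It is attained by one very small penalty together with $J-1$ penalties that interlace slightly perturbed quantiles of $H$. For this allocation $\mathcal H(\lambda)=\xi_\lambda/(cd)$. On a given grid, the optimal combination therefore depends only on the values $\xi_{\lambda_j}$ and $\xi'_{\lambda_j}$, which the ridge statistics already estimate.

The lower bound uses a spectrum with $M\asymp J^{2/3}$ geometrically spaced peaks, each of relative width $M^{-1/2}$. Following the score across one peak takes about $M^{1/2}$ penalties of comparable magnitude. Following it across most peaks takes about $M^{3/2}$ penalties, and failing to do so loses information of order $1/M$.

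### 3.3 Bounded allocations

Let $\mathcal P_\kappa$ be the set of pairs $(H,\nu)$ that arise under Assumptions 1–2 with $\operatorname{supp}H\subset[1,\kappa]$ and $0\preceq\boldsymbol\Omega_N\preceq\boldsymbol\Sigma_N$.

**Theorem 3.3 (Sharp rate in $J$ and the condition number).** *For every $\kappa\ge(2+4\sqrt c)^2$ and $J\ge1$,*
$$
\sup_{\mathcal P_\kappa}\,(\beta_\infty-\beta_J)\asymp\min\Big\{1,\frac{\log\kappa}{\sqrt J}\Big\}.
$$
*The upper bound holds with $\beta_J$ replaced by $\beta(\Lambda)$, for one $J$-point grid $\Lambda$ that depends only on $J$ and $\kappa$.*

The allocation need not be a smooth function of $\boldsymbol\Sigma_N$, nor commute with it. Apart from one small penalty, the grid interlaces a geometric sequence. Knowledge of the alternative is needed only for the combination weights.

A grid with a fixed number of penalties per decade has $J\asymp\log\kappa$. Theorem 3.3 shows that its worst-case loss stays bounded away from zero. A vanishing loss requires $J/\log^2\kappa\to\infty$.

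Multiplying the allocation by a fixed positive number changes only the constants in Theorems 3.2 and 3.3.

## 4 An exact example with weak latent factors

Assumption 2 also permits pricing errors concentrated in a few directions. Let $\boldsymbol\Pi_N$ be an orthogonal projection of rank $k_N$, where $k_N\to\infty$ and $k_N=o(\sqrt N)$. For $a>0$ and $0<\theta\le1$, put
$$
\boldsymbol\Sigma_N=\mathbf I+\theta\sqrt c\,\boldsymbol\Pi_N,\qquad
\boldsymbol\Omega_N=aN\boldsymbol\Pi_N/k_N. \tag{4}
$$
The pricing errors then lie along weak omitted factors. The value $\theta=1$ is the phase transition of Baik, Ben Arous and Péché (2005).

**Proposition 4.1 (Exact value of $J$ ridges).** *In model (4), under the remaining conditions of Assumptions 1–2,*
$$
I_J=\frac{a^2}{2cd^2}\,\big(1+\theta^2+\dots+\theta^{2J-2}\big).
$$

At $\theta=1$, every additional penalty contributes the same information, and $\beta_\infty=1$ for every $a>0$. For fixed $J$, however, $\beta_J\to\eta$ as $a\downarrow0$. Without a bound on the allocation, the worst-case loss is therefore $1-\eta$ for every $J$.

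## 5 Conclusion

Finite ridge aggregation approaches its envelope only polynomially fast in the worst case, whatever the combination rule. The exact rates are $J^{-2/3}$ when $\boldsymbol\Omega_N=\boldsymbol\Sigma_N$, and $\min\{1,(\log\kappa)/\sqrt J\}$ on $\mathcal P_\kappa$ when $\kappa\ge(2+4\sqrt c)^2$.

These results let $T\to\infty$ with $J$ fixed, so they do not say how quickly $J$ may grow with $T$. The spectra in the lower bound of Theorem 3.2 have condition numbers that grow with $J$. We have not determined the exact rate for that allocation at a fixed condition number.

## Appendix A. Preliminaries for the spectral score

### A.1 Fixed-point identities

Put $G=cH$, and let $\|\cdot\|_G$ be the norm of $L^2(G)$. Define
$$
\omega(z)=-\frac1{m(z)},\qquad b(z)=-zm(z),\qquad \varphi_z(\tau)=\frac{\tau}{\tau-\omega(z)}.
$$
The function $\omega$ maps the upper half-plane into itself. In Sections A.1 and A.3, a prime denotes evaluation at a second point $z'$. Equation (1) and subtraction give
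$$
b=\frac z\omega=1-\int\varphi_z\,dG,\qquad
z-z'=(\omega-\omega')\Big(1-\int\varphi_z\varphi_{z'}\,dG\Big). \tag{5}
$$
In particular $b(-\lambda)=b_\lambda=\int e_\lambda\,dF$.

Taking $z'=\bar z$ gives $\operatorname{Im}z=\operatorname{Im}\omega\,(1-\|\varphi_z\|_G^2)$. Since $G$ has mass $c$, it follows that for nonreal $z$,
$$
\|\varphi_z\|_G\le1,\qquad \|1-\varphi_z\|_G\le c_+,\qquad |b(z)|\le c_+ . \tag{6}
$$
For $x\in\mathcal B$ we have $\operatorname{Im}\omega(x)=\pi\rho(x)|\omega(x)|^2>0$. Letting $z\to x$, and taking imaginary parts in the first identity of (5), we obtain
$$
\|\varphi_x\|_G=1,\qquad \frac{x}{|\omega(x)|^2}=\int\frac{|\varphi_x(\tau)|^2}{\tau}\,dG(\tau). \tag{7}
$$

For $\operatorname{Im}z>0$, put $s(z)=\int r\,|1-\varphi_z|^2dG\in[0,c_+^2]$. Its boundary value on $\mathcal B$ is the spectral score. At other points $x>0$, define $s(x)=\limsup_{v\downarrow0}s(x+iv)$. When $r=1$, equations (5) and (7) give
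$$
s(x)=c-1+2\operatorname{Re}b(x)\qquad(x\in\mathcal B). \tag{8}
$$

### A.2 Proof of Proposition 3.1

On $L^2(F)$, consider multiplication by $x$ plus the rank-one operator $\tau\langle\cdot,1\rangle1$. Let $F_\tau$ be its spectral measure at the vector $1$. This is a probability measure on $[0,\infty)$ with Stieltjes transform
$$
\frac{m}{1+\tau m}=\frac1{\tau-\omega}.
$$
Put $\widetilde F=\int r(\tau)F_\tau\,dG(\tau)$. The imaginary part of its Stieltjes transform is $s(z)\operatorname{Im}m(z)$. By Stieltjes inversion, $\widetilde F\le c_+^2F$, and $\widetilde F$ has density $s\rho$ on $\mathcal B$. Also $F_\tau(\{0\})=\lim_{\lambda\downarrow0}\lambda/(\tau+\lambda/b_\lambda)=0$. Hence
$$
s\,dF=d\widetilde F. \tag{9}
$$

It follows that
$$
\operatorname{Cov}_F(s,e_\lambda)=\int r(\tau)\Big\{\frac{\lambda}{\tau+\lambda/b_\lambda}-b_\lambda\Big\}dG(\tau)=-cd\,b_\lambda^2\,\mathcal H(\lambda).
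$$
For $\lambda\ne\mu$, partial fractions give
$$
\operatorname{Cov}_F(e_\lambda,e_\mu)=\frac{\mu b_\lambda-\lambda b_\mu}{\mu-\lambda}-b_\lambda b_\mu=\tfrac12b_\lambda^2b_\mu^2K(\lambda,\mu),
$$
and the diagonal case follows by continuity. Thus $2c^2d^2I(\Lambda)$ is the variance of the projection of $s$ onto $\mathcal R_\Lambda$.

By partial fractions again, the uniform closure of $\bigcup_\Lambda\mathcal R_\Lambda$ on $\operatorname{supp}F$ is an algebra. It contains the constants and separates points, so it is dense in $L^2(F)$ by the Stone–Weierstrass theorem. This proves (2). $\square$

### A.3 Two regularity bounds

Let $\Theta(x)=\int x(x+\tau)^{-1}dG(\tau)$.

**Lemma A.1 (Regularity).** *For all $x,x'>0$,*
$$
|b(x)-b(x')|^3\le2(1+c_+^2)^2\,|\Theta(x)-\Theta(x')|. \tag{10}
$$
*For $0\le r\le1$, $x\in\mathcal B$ and $x'>0$,*
$$
|s(x)-s(x')|^2\le\frac{8c_+^2\,|x-x'|}{\pi\rho(x)\,|\omega(x)|^2}. \tag{11}
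$$

*Proof.* Let $z,z'$ lie in the upper half-plane. By (6), and by (5) applied to $z$ and $\bar z'$,
$$
\|\varphi_z-\varphi_{z'}\|_G^2\le2\operatorname{Re}\Big(1-\int\varphi_z\overline{\varphi_{z'}}\,dG\Big)\le\frac{2|z-\bar z'|}{|\omega-\bar\omega'|}. \tag{12}
$$
The denominator is at least $\operatorname{Im}\omega$, and $|s(z)-s(z')|\le2c_+\|\varphi_z-\varphi_{z'}\|_G$. Passing to the boundary proves (11).

The denominator in (12) is also at least $|\omega-\omega'|$. Write $|\varphi_z-\varphi_{z'}|=|\omega-\omega'|\,p$, where $p(\tau)=\tau/(|\tau-\omega||\tau-\omega'|)$. Then
$$
|\omega-\omega'|^3\int p^2\,dG\le2|z-\bar z'|.
$$
Hölder's inequality gives $(\int p\,dG)^3\le\int p^2dG\,(\int p^{1/2}dG)^2$. Hence, by (5),
$$
|b-b'|^3\le2|z-\bar z'|\Big(\int p^{1/2}dG\Big)^2.
$$
By (6), the function $(\tau+|z|)/|\tau-\omega|=|\varphi_z|+|b||1-\varphi_z|$ has norm at most $1+c_+^2$. Two applications of the Cauchy–Schwarz inequality therefore give
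$$
\Big(\int p^{1/2}dG\Big)^2\le(1+c_+^2)^2\int\frac{\tau\,dG(\tau)}{(\tau+|z|)(\tau+|z'|)}.
$$
Let $z\to x$ and $z'\to x'$. The last integral, multiplied by $|x-x'|$, becomes $|\Theta(x)-\Theta(x')|$. This proves (10). $\square$

### A.4 A positive rational kernel

For positive $a_1,\dots,a_J$, define
$$
B(y)=\prod_{j=1}^J\frac{y-ia_j}{y+ia_j},\qquad \psi(y)=2\sum_{j=1}^J\arctan\frac y{a_j}. \tag{13}
$$
On the real line, $B=(-1)^Je^{i\psi}$ and $\psi'(y)=\sum_j2a_j/(y^2+a_j^2)$.

**Lemma A.2 (Fejér operator with negative poles).** *Let $0<\ell_1<\dots<\ell_J$ and $a_j=\sqrt{\ell_j}$. For $x>0$ and $y=\sqrt x$, the function*
$$
t\longmapsto\frac{|B(t)-B(y)|^2}{2\pi\psi'(y)(t-y)^2}
$$
*is a probability density on $\mathbb R$. Let $Y$ have this density, and put $\mathcal Tg(x)=\mathbb E\,g(Y^2)$.*

*There is a grid $\Lambda_0$, with one penalty in each interval $(\ell_j,\ell_{j+1})$, such that $\mathcal Tg\in\mathcal R_{\Lambda_0}$ for every bounded real Borel function $g$. Moreover, for $v>0$,*
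$$
\mathbb P\{\psi'(y)|Y-y|>v\}\le\frac4{\pi v},\qquad
\mathbb P\{|\psi(|Y|)-\psi(y)|>v\}\le\frac8{\pi v}. \tag{14}
$$

*Proof.* Let $B_j$ be the $j$th factor of $B$. Telescoping gives
$$
\frac{B(t)-B(y)}{t-y}=\sum_j\frac{2ia_j}{(t+ia_j)(y+ia_j)}\prod_{l<j}B_l(t)\prod_{l>j}B_l(y).
$$
The summands are orthogonal in $L^2(dt)$ by Cauchy's theorem. Their squared norms are $4\pi a_j/(y^2+a_j^2)$, which sum to $2\pi\psi'(y)$. This proves the normalization.

After multiplication by $\prod_j(y+ia_j)$, the last display is a polynomial in $y$ of degree at most $J-1$, with coefficients in $L^2(dt)$. Put $Q(x)=\psi'(y)\prod_j(x+\ell_j)$. Then $Q(x)\,\mathcal Tg(x)$ is a real polynomial in $y$ of degree at most $2J-2$. It is even because $B(-t)=\overline{B(t)}$, so it is a polynomial in $x$ of degree at most $J-1$.

The polynomial $Q$ has degree $J-1$. It has a zero in each interval $(-\ell_{j+1},-\ell_j)$, because $\sum_j2a_j/(x+\ell_j)$ changes sign there. The negatives of these zeros form $\Lambda_0$.

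The first bound in (14) follows from $|B(t)-B(y)|\le2$. The substitution $t\mapsto1/t$ gives the same tail bound for $y^2\psi'(y)|Y^{-1}-y^{-1}|$. By concavity of the arctangent on $[0,\infty)$,
$$
|\psi(|Y|)-\psi(y)|\le
\begin{cases}
\psi'(y)\,|Y-y|,&|Y|\ge y,\\
y^2\psi'(y)\,|Y^{-1}-y^{-1}|,&|Y|<y.
\end{cases}
$$
The second bound in (14) follows. $\square$

## Appendix B. Proofs of the upper bounds

### B.1 The upper bound in Theorem 3.2

Here $r=1$, so $|\operatorname{Cov}_F(s,e_\lambda)|=b_\lambda(1-b_\lambda)$. Since $0\le e_\lambda\le1$, we also have $\operatorname{Var}_F(e_\lambda)\le b_\lambda(1-b_\lambda)$. The values of $b_\lambda$ fill the interval $((1-c)_+,1)$. Choosing $b_\lambda=1-\min(c,1)/2$ gives $\operatorname{Var}_F(s)\ge\min(c,1)/4$. Thus $I_\infty\asymp1$, and (2)–(3) yield
$$
\beta_\infty-\beta(\Lambda)\asymp\min_{f\in\mathcal R_\Lambda}\int(s-f)^2dF\qquad\text{when }r=1. \tag{15}
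$$

Take the quantiles of $H$ of orders $(j-\tfrac12)/J$. Their empirical distribution function is within $1/(2J)$ of that of $H$. Perturb them slightly to obtain $\ell_1<\dots<\ell_J$ with
$$
\sup_{x>0}\Big|\Theta(x)-\frac cJ\sum_j\frac x{x+\ell_j}\Big|\le\frac cJ .
$$
Now $x/(x+\ell_j)=\sin^2\arctan(y/a_j)$, and $\sin^2$ is 1-Lipschitz. In the notation of Lemma A.2, it follows that
$$
|\Theta(Y^2)-\Theta(x)|\le\frac cJ\big\{2+|\psi(|Y|)-\psi(y)|\big\}.
$$

Let $g=c-1+2\operatorname{Re}b$ on $(0,\infty)$. By (10) and (14),
$$
|\mathcal Tg(x)-g(x)|\le CJ^{-1/3}\,\mathbb E\big\{2+|\psi(|Y|)-\psi(y)|\big\}^{1/3}\le CJ^{-1/3}
$$
for every $x>0$. By (8), $g=s$ on $\mathcal B$.

Add one penalty $\lambda_0$ to $\Lambda_0$, and put $f=\mathcal Tg-\mathcal Tg(0)\,e_{\lambda_0}$. Then $f(0)=s(0)$. As $\lambda_0\downarrow0$, $e_{\lambda_0}$ tends boundedly to zero on $(0,\infty)$. For small $\lambda_0$ we therefore have $\int(s-f)^2dF\le CJ^{-2/3}$, and (15) completes the proof. $\square$

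### B.2 The upper bound in Theorem 3.3

Put $L=\log\kappa>1$. The bound is trivial if $J\le L$, so assume $h=L/J<1$. Apply Lemma A.2 with $\ell_j=\kappa^{(j-1)/(J-1)}$.

For $x\in\mathcal B$, the equality $\|\varphi_x\|_G=1$ forces $|\omega(x)|\le c_+\kappa$. Hence $x=|b\omega|\le c_+^2\kappa$. Since $\tau\ge1$, equations (6)–(7) also give
$$
\frac x{|\omega(x)|^2}\le\min\Big\{1,\frac{c_+^2}x\Big\},\qquad \rho(x)\le\frac1{|\omega(x)|}\le x^{-1/2}. \tag{16}
$$
Every point of $[1,\kappa]$ has at least $C^{-1}/h$ nodes $\ell_j$ within a factor $e^2$ of it. Therefore
$$
D(x):=y\psi'(y)=\sum_j\frac{2\sqrt{x\ell_j}}{x+\ell_j}\ge\frac{\min(1,\sqrt x)}{Ch}\qquad(0<x\le c_+^2\kappa).
$$

Let $U=|Y/y-1|$. By (14), $\mathbb E\,U^{1/2}\le CD^{-1/2}$ and $\mathbb P(U>1)\le C\min(1,D^{-1})$. On $\{U\le1\}$ we have $|Y^2-x|\le3xU$, and we apply (11). On $\{U>1\}$ we use $0\le s\le c_+^2$. For $x\in\mathcal B$ this gives
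$$
|\mathcal Ts(x)-s(x)|^2\le\frac{Cx}{\rho(x)|\omega(x)|^2D(x)}+C\min\{1,D(x)^{-2}\}.
$$
By (16), the integral of the first term against $F$ is at most
$$
Ch\int_0^1x^{-1/2}dx+Ch\int_1^{c_+^2\kappa}\frac{dx}x\le ChL .
$$
The integral of the second term is at most
$$
C\int_0^1x^{-1/2}\min(1,h^2/x)\,dx+Ch^2\le Ch .
$$

Take $\lambda_0=h^2$ and $f=\mathcal Ts-\mathcal Ts(0)\,e_{\lambda_0}$. Then $f(0)=s(0)$ and $|\mathcal Ts(0)|\le c_+^2$. By (16), $\int_{\mathcal B}e_{\lambda_0}^2dF\le Ch$. Hence $\int(s-f)^2dF\le CL^2/J$.

The grid $\Lambda=\Lambda_0\cup\{\lambda_0\}$ has $J$ points and depends only on $J$ and $\kappa$. By (2) and (3),
$$
\beta_\infty-\beta(\Lambda)\le C\{I_\infty-I(\Lambda)\}^{1/2}\le CL/\sqrt J.\qquad\square
$$

## Appendix C. Proofs of the lower bounds

Each construction specifies $G=cH$ and a function $r$ that is continuous on its support. To realize it, give $\boldsymbol\Sigma_N$ the $N$ midpoint quantiles of $H$ as eigenvalues, put $\boldsymbol\Omega_N=\boldsymbol\Sigma_Nr(\boldsymbol\Sigma_N)$, and take $\boldsymbol\gamma$ Gaussian. The Wasserstein error and the variance of the quadratic form in Assumption 2 are both $O(N^{-1})$. The required conditions on $\boldsymbol\Sigma_N$ and $\boldsymbol\Omega_N$ therefore hold.

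### C.1 The lower bound in Theorem 3.2

We choose a small constant $\vartheta>0$ depending only on $c$, and then a large constant $A$ depending on $c$ and $\vartheta$. In this proof, $C$ and the constants in $O(\cdot)$ do not depend on $\vartheta$, $A$, $J$ or $k$. Set
$$
M=\lceil AJ^{2/3}\rceil,\quad w=M^{-1/2},\quad \varepsilon=\vartheta w^2,\quad R=\vartheta^{-3},\quad \tau_k=4^k,\quad X=4^{M+1}.
$$
For $k=0,\dots,M+1$, define
$$
g(\tau)=\frac\varepsilon\pi\,\frac{w}{w^2+(\tau/\tau_k-1)^2}\qquad\text{on the cell }[\tau_k/2,\,2\tau_k).
$$
On this cell, $g(\tau)d\tau$ is $\varepsilon\tau_k$ times the Cauchy law with center $\tau_k$ and scale $w\tau_k$.

The measure $G_1(d\tau)=g(\tau)\,d\tau/\tau$ has mass at most $2\varepsilon$ per cell and at most $4\vartheta<c$ in total. Let $G$ be $G_1$ plus an atom at the point $\varepsilon$ that brings the total mass to $c$. Take $r=1$.

**Step 1: location of the sample peaks.** Let $\operatorname{Im}z>0$ and $|z|\ge1$. By (6), $|\omega|\ge1/c_+$, so the atom contributes $O(\varepsilon)$ to $b$. Thus
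$$
b(z)=1+\int\frac{g(\tau)\,d\tau}{\omega-\tau}+O(\varepsilon). \tag{17}
$$
The Cauchy–Schwarz inequality gives $\int|\varphi_z|\,dG_1\le2\sqrt\vartheta$. For small $\vartheta$ it follows that $|b-1|\le1/10$ and $|\omega/z-1|\le1/9$. These bounds extend by continuity to real $x\ge1$.

For $k=1,\dots,M$, the intermediate value theorem gives $x_k\in[9\tau_k/10,\,9\tau_k/8]$ with $\operatorname{Re}\omega(x_k)=\tau_k$. By (17), $|\operatorname{Im}b|\le\pi\sup g+O(\varepsilon)\le C\vartheta w$. Since $\omega=z/b$,
$$
\omega(x_k)/\tau_k=1+O(\vartheta w). \tag{18}
$$
Summing over the cells and the atom shows that $x\Theta'(x)=\int x\tau(x+\tau)^{-2}dG\le C\varepsilon$ for $x\ge1$. By (10),
$$
|b(x)-b(x')|\le C\{\varepsilon|\log(x/x')|\}^{1/3}\qquad(x,x'\ge1). \tag{19}
$$

**Step 2: a lower bound on the sample density.** For $x\in[1,X]$, put $t_k=|\log(x/x_k)|$ and $t=\min_kt_k$. Then $t\le2$. Let $k$ attain the minimum, and write
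$$
\frac{\omega(x)}{\tau_k}=\frac{\omega(x_k)}{\tau_k}\cdot\frac x{x_k}\cdot\frac{b(x_k)}{b(x)}. \tag{20}
$$
Since $(w^2t)^{1/3}\le w+t$, equations (18)–(20) give $|\omega(x)/\tau_k-1|\le C(w+t)$.

For $z$ in the upper half-plane close to $x$, consider the interval $\{\tau:|\tau-\operatorname{Re}\omega|\le\operatorname{Im}\omega\}$. It lies in $[1/2,2X)$, and its points satisfy $|\tau/\tau_k-1|\le C(w+t)$. On this interval,
$$
g(\tau)\ge C^{-1}\varepsilon w/(w^2+t^2).
$$
This is immediate for $\tau$ in the $k$th cell. For $\tau$ in another cell, we must have $w+t\ge C^{-1}$, and we use $g\ge\varepsilon w/(2\pi)$.

By (5), $-\operatorname{Im}b(z)\ge\int g(\tau)\operatorname{Im}\omega\,|\tau-\omega|^{-2}d\tau$. The kernel in this integral has mass $\pi/2$ on the interval above. Letting $z\to x$ and using $-\operatorname{Im}b(x)=\pi x\rho(x)$ gives
$$
x\rho(x)\ge\frac{C^{-1}\varepsilon w}{w^2+t^2}\ge C^{-1}\varepsilon\sum_{k=1}^M\frac w{w^2+t_k^2}\qquad(1\le x\le X). \tag{21}
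$$
The last inequality holds because $t\le2$ and $x_{k+1}/x_k\ge3$. In particular $[1,X]\subset\mathcal B$.

**Step 3: the score near a peak.** Suppose $|\omega/\tau_k-1|\le1/4$. In (17), extending the $k$th Cauchy law to the whole line costs $O(\varepsilon)$. Replacing $\omega$ by $\tau_k$ in the other cells costs at most $C\varepsilon\sum_l\tau_k\tau_l/(\tau_k+\tau_l)^2=O(\varepsilon)$. Hence, for a real constant $b_k^0$,
$$
b=b_k^0+\frac{\varepsilon}{\omega/\tau_k-1+iw}+O(\varepsilon). \tag{22}
$$

Let $x=x_k(1+wZ)$ with $|Z|\le R+1$. For large $A$, Step 2 shows that (22) applies at $x$ and at $x_k$. The fraction in (22) has modulus at most $\vartheta w$, so $b(x)-b(x_k)=O(\vartheta w)$. Then (18) and (20) give $\omega(x)/\tau_k=1+w\{Z+O(\vartheta)\}$. Substituting this into (22) and using (8), we obtain
$$
s(x)-s(x_k)=2\vartheta w\Big\{\frac Z{1+Z^2}+O(\vartheta)\Big\}. \tag{23}
$$

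**Step 4: any grid misses half of the peaks.** Fix any $J$-point grid $\Lambda$ and any $f\in\mathcal R_\Lambda$. Parametrize $[1,X)$ by
$$
x(y)=\frac{1+Xy^2}{1+y^2},\qquad y\in\mathbb R,
$$
and let $y_k>0$ correspond to $x_k$. The Jacobian is
$$
\mathcal J(y):=\frac{d\log|y|}{d\log x}=\frac12\Big(\frac x{x-1}+\frac x{X-x}\Big)=\frac{y^{-2}+1+X+Xy^2}{2(X-1)}. \tag{24}
$$
It satisfies $\mathcal J\ge1/2$ everywhere and $\mathcal J(y_k)\le1$. In particular $y_{k+1}/y_k\ge\sqrt3$.

Define $B$ and $\psi$ by (13), now with $a_j=\{(1+\lambda_j)/(X+\lambda_j)\}^{1/2}$. The rational function $f(x(y))$ is bounded at infinity, and its only possible poles are simple poles at $\pm ia_j$. Thus $f(x(y))B(y)$ is bounded and analytic in the upper half-plane.

Because the $y_k$ grow geometrically,
$$
\sum_ky_k\psi'(y_k)=\sum_j\sum_k\frac{2a_jy_k}{a_j^2+y_k^2}\le CJ .
$$
At least $M/2$ indices therefore satisfy $y_k\psi'(y_k)\le CJ/M$. Fix such an index $k$.

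Let $V$ be standard Cauchy, and put $w_k=w\mathcal J(y_k)\in[w/2,w]$. Define
$$
y=y_k(1+w_kV),\qquad q=\frac{2iy_ky}{(y+iy_k)^2},\qquad
\chi=q\,\frac{B(y)}{B(y_k)}\,\frac{V-i}{V+i}.
$$
Write $\mathbb E_k$ for expectation with $x=x(y)$. With $u=\log|y/y_k|$, we have $|\chi|=|q|=1/\cosh u$.

As a function of $V$, the product $\{f(x)-s(x_k)\}\chi$ is bounded and analytic in the upper half-plane, and it vanishes at $V=i$. Poisson's formula gives
$$
\mathbb E_k[\{f(x)-s(x_k)\}\chi]=0. \tag{25}
$$

We next evaluate this expectation with $s$ in place of $f$. On $\{|V|\le R\}$, for large $A$,
$$
q=1+O(Rw),\qquad \frac{B(y)}{B(y_k)}=1+O\Big(\frac{RwJ}M\Big),\qquad \frac{x/x_k-1}w=V+O(R^2w).
$$
The second estimate uses $\psi'(y)\le4\psi'(y_k)$ for $y\ge y_k/2$. The third uses the fact that $\log x$ has uniformly bounded first and second derivatives in $\log|y|$. Since $w\le A^{-1/2}$ and $wJ/M\le A^{-3/2}$, all three errors are $O(\vartheta)$ for large $A$.

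For the remaining values of $V$, note that $|\log(x/x_k)|\le2|u|$ by (24). Also $|u|^{1/3}/\cosh u\le C|wV|^{1/3}$, as one sees by treating $|w_kV|\le1/2$ and $|w_kV|>1/2$ separately. By (8) and (19),
$$
|\{s(x)-s(x_k)\}\chi|\le Cw|V|^{1/3}.
$$
The event $\{|V|>R\}$ therefore contributes at most $CwR^{-2/3}=C\vartheta^2w$.

Combining these estimates with (23) gives
$$
\mathbb E_k[\{s(x)-s(x_k)\}\chi]
=2\vartheta w\Big\{\mathbb E\Big[\frac V{1+V^2}\,\frac{V-i}{V+i}\Big]+O(\vartheta)\Big\}
=2\vartheta w\Big\{-\frac i4+O(\vartheta)\Big\}.
$$
For small $\vartheta$, the modulus is at least $\vartheta w/4$. Subtracting (25) and applying the Cauchy–Schwarz inequality yields
$$
\mathbb E_k\big[\{s(x)-f(x)\}^2|q|^2\big]\ge\vartheta^2w^2/16. \tag{26}
$$

**Step 5: summation over the peaks.** Under $\mathbb E_k$, the variable $u$ has density
$$
\frac1\pi\sum_{\pm}\frac{w_ke^u}{w_k^2+(e^u\pm1)^2}\le\frac{Cw}{w^2+u^2},
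$$
where we used $e^{-u}(e^u-1)^2\ge u^2$. By (24), $\mathcal J(y)\le e^{2|u|}\mathcal J(y_k)$, so $|q|^2\mathcal J(y)\le4$. Changing variables from $u$ to $\log x$ and using $|u|\ge t_k/2$ gives
$$
\mathbb E_k\big[(s-f)^2|q|^2\big]\le C\int_1^X(s-f)^2\,\frac w{w^2+t_k^2}\,\frac{dx}x .
$$
Sum over the indices for which (26) holds, and apply (21):
$$
\int(s-f)^2dF\ge C^{-1}\varepsilon M\vartheta^2w^2=C^{-1}\vartheta^3/M .
$$
The constants $\vartheta$ and $A$ depend only on $c$, and $H$ does not depend on $\Lambda$ or $f$. By (15), $\beta_\infty-\beta_J$ is at least a constant multiple of $J^{-2/3}$. $\square$

### C.2 The lower bound in Theorem 3.3

Set
$$
L=\log\kappa,\quad M=4J,\quad h=\min\Big\{\frac L{2M},\,M^{-1/2}\Big\},\quad
\vartheta=\min\Big\{\frac c2,\frac1{220}\Big\},\quad \varepsilon=\vartheta h^2 .
$$
Then $M\varepsilon\le\vartheta$ and $J\varepsilon\asymp\min\{1,L^2/J\}$. Take
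$$
G=(c-M\varepsilon)\delta_1+\varepsilon\sum_{k=1}^M\delta_{\tau_k},\qquad \tau_k=\sqrt\kappa\,e^{kh}\le\kappa .
$$
Let $r(\tau_k)=1$ for even $k$, and let $r=0$ at all other atoms. Put $u_k=\sqrt\kappa\,e^{(k+1/2)h}$ for $k=0,\dots,M$.

**Separation of the sample spectrum.** Let $u$ be any of the points $u_k$ or $\tau_k$. The inequality $(1-e^{-t})^{-2}\le2+2t^{-2}$ for $t>0$ gives
$$
\varepsilon\sum_{l:\,\tau_l\ne u}\frac{\max(\tau_l,u)^2}{(\tau_l-u)^2}\le\varepsilon\Big(2M+\frac{2\pi^2}{h^2}\Big)\le22\vartheta\le\frac1{10}. \tag{27}
$$
The condition on $\kappa$ gives $c/(u-1)^2\le1/16$. Hence
$$
\int_{\tau\ne u}\frac{\tau^2}{(\tau-u)^2}\,dG(\tau)<\frac15. \tag{28}
$$

Let $\mathsf z(\omega)=\omega+\int\omega\tau(\omega-\tau)^{-1}dG(\tau)$, so that $\mathsf z(\omega(z))=z$ and
$$
\mathsf z'(\omega)=1-\int\frac{\tau^2}{(\omega-\tau)^2}\,dG(\tau).
$$
We use the following result of Silverstein and Choi (1995, Section 4). If a real $u\ne0$ lies outside $\operatorname{supp}H$ and $\mathsf z'(u)>0$, then $\mathsf z(u)\notin\operatorname{supp}F$ and $m(\mathsf z(u))=-1/u$.

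By (28), this applies to $x_k=\mathsf z(u_k)$. These points are positive because $m(x_k)<0$. They increase with $k$, by the second identity in (5), the bound (28) and the Cauchy–Schwarz inequality.

**Averages of the score.** Let $E_k=(x_{k-1},x_k)$. The map $\omega$ sends the positively oriented circle with diameter $E_k$ to a closed curve that meets the real line only at $u_{k-1}$ and $u_k$. This curve winds once around $\tau_k$, and does not wind around zero or any other atom. Stieltjes inversion and the substitution $z=\mathsf z(\omega)$ give
$$
F(E_k)=\frac1{2\pi i}\oint\frac{\mathsf z'(\omega)}\omega\,d\omega=\varepsilon,\qquad
F_{\tau_l}(E_k)=\frac1{2\pi i}\oint\frac{\mathsf z'(\omega)}{\omega-\tau_l}\,d\omega .
$$
The residue at $\tau_k$ yields
$$
F_{\tau_k}(E_k)=1-\int_{\tau\ne\tau_k}\frac{\tau^2\,dG(\tau)}{(\tau-\tau_k)^2},\qquad
F_{\tau_l}(E_k)=\frac{\varepsilon\tau_k^2}{(\tau_k-\tau_l)^2}\quad(l\ne k).
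$$
By (9), the $F$-average of $s$ on $E_k$ is $\sum_{l\text{ even}}F_{\tau_l}(E_k)$. By (27) and (28), this average is at least $4/5$ for even $k$ and at most $1/10$ for odd $k$.

**Counting sign changes.** Let $|\Lambda|=J$ and $f\in\mathcal R_\Lambda$. The function $f-1/2$ either vanishes identically or has at most $J$ zeros on $(0,\infty)$. It therefore does not change sign on at least $J$ of the $2J$ disjoint intervals $(x_{2j-2},x_{2j})$.

In each such interval, the $F$-averages of $f$ and $s$ differ by at least $3/10$ on one of $E_{2j-1}$ and $E_{2j}$. By Jensen's inequality,
$$
\int(s-f)^2dF\ge0.09\,J\varepsilon .
$$
On the other hand, $\operatorname{Var}_F(s)\le c_+^2\int s\,dF=2c_+^2J\varepsilon$. Equations (2) and (3) now give
$$
\beta_\infty-\beta_J\ge C^{-1}\frac{I_\infty-I_J}{I_\infty^{1/2}}\ge C^{-1}\sqrt{J\varepsilon}\ge C^{-1}\min\{1,L/\sqrt J\}.\qquad\square
$$

## Appendix D. Proof of the exact formula

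*Proof of Proposition 4.1.* In model (4), the spectral distribution is within $O(k_N/N)$ of $H=\delta_1$. Also $\boldsymbol\gamma^{\mathsf T}\boldsymbol\Pi_N\boldsymbol\gamma/k_N\to1$ in probability, since its variance is $O(k_N^{-1})$. Thus $\nu=a\delta_{1+\theta\sqrt c}$.

Put $\zeta_j=\sqrt c\,b_{\lambda_j}/(\lambda_j+b_{\lambda_j})$. Lemma A.5 of Zhao and Zhuang (2026) and its proof show that the $\zeta_j$ are distinct points of $(0,1)$, and give the first of the identities
$$
K(\lambda_i,\lambda_j)=\frac{2\zeta_i\zeta_j}{b_{\lambda_i}b_{\lambda_j}(1-\zeta_i\zeta_j)},\qquad
\mathcal H(\lambda_j)=\frac{a\zeta_j}{d\sqrt c\,b_{\lambda_j}(1+\theta\zeta_j)}.
$$
The second follows from the definition of $\mathcal H$. Hence $I(\Lambda)=a^2(2cd^2)^{-1}\mathbf v^{\mathsf T}\mathbf C^{-1}\mathbf v$, where $C_{ij}=(1-\zeta_i\zeta_j)^{-1}$ and $v_j=(1+\theta\zeta_j)^{-1}$.

Let $\theta<1$. In the Hardy space of the unit disc, $\mathbf v^{\mathsf T}\mathbf C^{-1}\mathbf v$ is the squared norm of the projection of the reproducing kernel at $-\theta$ onto the span of the kernels at $\zeta_1,\dots,\zeta_J$. The orthogonal complement of this span consists of the multiples of the Blaschke product with zeros $\zeta_j$. Therefore
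$$
\mathbf v^{\mathsf T}\mathbf C^{-1}\mathbf v=\frac1{1-\theta^2}\bigg\{1-\prod_{j=1}^J\Big(\frac{\theta+\zeta_j}{1+\theta\zeta_j}\Big)^2\bigg\}\le\frac{1-\theta^{2J}}{1-\theta^2}.
$$
Letting $\theta\uparrow1$ shows that at $\theta=1$ the quadratic form equals $\sum_j(1-\zeta_j)/(1+\zeta_j)$, which is at most $J$. In both cases the bound is approached as all $\lambda_j\to\infty$, because then all $\zeta_j\to0$. $\square$
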